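\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\def\N{\mathbb N}\def\R{\mathbb R}\def\C{\mathbb C}
\def\E{\mathbb E}\def\P{\mathbb P}\def\HH{\mathbb H}
\def\X{\mathcal X}\def\XX{\mathbb X}
\def\RR{\mathcal R}\def\Hol{\mathcal H}
\def\m{\mathfrak m}\def\MM{\mathfrak M}
\def\be{\mathbf e}\def\bm{\mathbf m}\def\bj{\mathbf j}
\def\bd{\boldsymbol\delta}
\def\<{\langle}\def\>{\rangle}
\def\Sym{\operatorname{Sym}}

\begin{document}

\title{Estimation of the density of a strongly Rayleigh process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ independent copies of a finite point process on $[0,1]^d$ and wish to estimate its whole distribution. We assume that the process is strongly Rayleigh, a form of repulsion shared by all determinantal processes with Hermitian kernel, and that its first two correlation functions are $s$-H\"older. We prove that the minimax risk is of order $n^{-s/(2s+2d)}$ in total variation and $n^{-s/(s+2d)}$ in squared Hellinger distance, with no logarithmic factor. These are the rates for the density of two points, although the number of points is unbounded and no smoothness is assumed on the higher correlations. Our estimators are adaptive and robust. In total variation, the rate does not improve if the process is known to be determinantal. Under negative association alone, the minimax risk does not tend to zero.
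\end{abstract}

\maketitle

\section{Introduction}

This work grew out of a feature of the risk bounds of \citet{B13}, who took up a problem raised by Diaconis and estimated the density of a determinantal process from $n$ independent copies. The density of a projection process of rank $k$ on $[0,1]^d$ is a function of $kd$ variables. Yet, when the eigenfunctions of the kernel have smoothness $\beta$, Baraud obtains the Hellinger rate $(\log n/n)^{\beta/(2\beta+d)}$, whose exponent does not involve $k$. His proof relies on the determinantal formula, and his assumption bears on eigenfunctions which, as he points out, are not identifiable. This leaves several questions. Can the smoothness be put on quantities that the distribution determines, such as the intensity and the pair correlation? What are the optimal rates then, especially when the rank is infinite? Is it the determinant that removes the curse of dimensionality, or the repulsion between the points?

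We show that repulsion is enough, provided it is understood as the strong Rayleigh property of \citet{BBL}. If such a process has $s$-H\"older correlation functions of orders one and two, its entire distribution can be estimated in total variation at the rate
\[
n^{-s/(2s+2d)},
\]
which is the usual rate for an $s$-H\"older density of $2d$ variables. This rate is optimal, even for determinantal processes of rank three. We also find the optimal Hellinger rate. The difficulty is that the first two correlation functions do not determine the distribution, and that there is no kernel to approximate. We prove instead that they force every higher correlation function to have mixed smoothness and to be close, at each scale, to a tensor of low rank. The first property gives the exponent. The second, together with a control of the dependence on the order, removes all logarithmic factors. The outcome is a sharp bound on the metric entropy, valid on general spaces, from which the estimators are derived by testing.

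For background on determinantal and strongly Rayleigh processes, the reader may consult \citet{HKPV}, \citet{BBL}, \citet{LV} and \citet{PP}. The statistical results we know of either use the determinantal form or concern second order characteristics only. Among the former, \citet{LMR} and \citet{BMRU} treat parametric models and \citet{FB} study a kernel method. \citet{B26} obtains Hellinger bounds with logarithmic factors for Bayes-like estimators, and observes that for a translation invariant kernel only the smoothness at the origin matters. For the latter, see \citet{Mas}. That stability limits the size of higher cumulants is familiar from central limit theorems such as that of \citet{GLP}. Low rank was used to escape the curse of dimensionality by \citet{VL}. There it is an assumption on the density, whereas here it follows from negative dependence.

Section~\ref{S2} fixes the framework. Section~\ref{S3} presents strongly Rayleigh processes and the entropy bound. The statistical results are stated in Section~\ref{S4}, and all proofs are gathered in Section~\ref{S5}.

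\section{The background}\label{S2}

\subsection{Notations and conventions}
Let $\X$ be a Polish space with a Borel probability $\mu$ without atoms, and let $\HH$ be the real Hilbert space $L^2(\mu)$. We identify $\HH^{\otimes\ell}$ with $L^2(\mu^{\otimes\ell})$. On each of these spaces, $\<f,g\>$ is the integral of $fg$ and $\|\cdot\|$ is the norm. The operator $\Sym$ averages a function over the permutations of its variables. For $\bm\in\N^\ell$ we set $|\bm|=m_1+\dots+m_\ell$. The letters $c,C$ denote positive constants which may change from line to line. Results of \citet{B13} are numbered as in the arXiv version.

\subsection{The probabilistic background}
A point process $N$ is a random element of the set $\XX$ of finite subsets of $\X$, and $N(A)=|N\cap A|$. Densities on $\XX$ are taken with respect to the measure $L$ given by
\[
\int f\,dL=f(\varnothing)+\sum_{k\ge1}\frac1{k!}\int_{\X^k}f(\{x_1,\dots,x_k\})\,d\mu^{\otimes k}.
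\]
The total variation and Hellinger distances are defined by
\[
v(\Pi,\Pi')=\frac12\int|\Pi-\Pi'|\,dL,\qquad
h^2(\Pi,\Pi')=\frac12\int\big(\sqrt\Pi-\sqrt{\Pi'}\big)^2dL,
\]
and they satisfy $h^2\le v\le\sqrt2\,h$. The correlation functions of a process with density $\Pi$ are $\rho_0=1$ and
\[
\rho_\ell(x_1,\dots,x_\ell)=\int\Pi(\{x_1,\dots,x_\ell\}\cup\alpha)\,dL(\alpha).
\]
Thus $\<\rho_\ell,f\>$ is the expected sum of $f$ over the $\ell$-tuples of distinct points of $N$. When $\E[3^{|N|}]<\infty$, Fubini's theorem gives the inversion formula
\begin{equation}\label{inv}
\Pi(\{x_1,\dots,x_k\})=\sum_{i\ge0}\frac{(-1)^i}{i!}\int_{\X^i}\rho_{k+i}(x_1,\dots,x_k,y)\,d\mu^{\otimes i}(y).
\end{equation}
Since $\mu$ is a probability, two such densities satisfy
\begin{equation}\label{tv}
\int|\Pi-\Pi'|\,dL\le\sum_{\ell\ge1}\frac{2^\ell}{\ell!}\,\|\rho_\ell-\rho'_\ell\|.
\end{equation}

\section{Introduction to strongly Rayleigh processes}\label{S3}

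\subsection{Definition and examples}
A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary parts.

\begin{defi}
A point process $N$, or its density, is strongly Rayleigh if for every finite measurable partition $A_1,\dots,A_q$ of $\X$ the generating function
\[
G(z_1,\dots,z_q)=\E\big[z_1^{N(A_1)}\cdots z_q^{N(A_q)}\big]
\]
is the limit, locally uniformly on $\C^q$, of stable polynomials with nonnegative coefficients.
\end{defi}

In the terminology of \citet{LV}, the vectors of counts are t-stable, a property preserved under weak limits (see their Theorem~3.3 and Corollary~3.4). As $G$ is entire, $|N|$ has all exponential moments, so \eqref{inv} and \eqref{tv} apply.

The simplest example is a finite family of independent points, each of which may be absent. Then $G$ is a product of affine forms with nonnegative coefficients. Poisson processes are limits of these. Next, consider a determinantal process, that is $\rho_\ell=\det[K(x_i,x_{i'})]_{i,i'\le\ell}$ with
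\begin{equation}\label{K}
K(x,y)=\sum_j\lambda_j^2\,\phi_j(x)\overline{\phi_j(y)},\qquad 0<\lambda_j\le1,\quad\sum_j\lambda_j^2<\infty,
\end{equation}
where the $\phi_j$ are orthonormal and complex valued. In finite rank, $G=\det[I+\sum_i(z_i-1)G_i]$, where $G_i$ is the Gram matrix of the $\lambda_j\phi_j$ on $A_i$. When the $z_i$ lie in the upper half-plane, the matrix in brackets has a positive definite imaginary part and is therefore invertible. The process is thus strongly Rayleigh, and infinite rank follows by a limit. Unlike the determinantal class, the strongly Rayleigh class is also closed under independent superposition and under independent random displacement of the points.

\subsection{From two points to any number of points}
Assume that $\rho_1$ and $\rho_2$ are square integrable, and consider the continuous quadratic form
\[
Q(f)=2\<\rho_1,f\>^2-\<\rho_2,f\otimes f\>,\qquad f\in\HH.
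\]
It depends only on the distribution of $N$, and it controls the correlations of all orders.

\begin{prop}\label{P1}
If $N$ is strongly Rayleigh, then $Q(f)\ge\<\rho_1,f\>^2$ for all $f\in\HH$. If moreover $Q$ has finite trace, then every $\rho_\ell$ is square integrable and, for all $f,f_1,\dots,f_\ell\in\HH$,
\begin{align}
|\<\rho_\ell,f^{\otimes\ell}\>|&\le5^\ell\sqrt{\ell!}\;Q(f)^{\ell/2},\label{diag}\\
|\<\rho_\ell,f_1\otimes\dots\otimes f_\ell\>|&\le(5e)^\ell\sqrt{\ell!}\,\prod_{t=1}^\ell Q(f_t)^{1/2}.\label{multi}
\end{align}
\end{prop}

The proof, given in Section~\ref{PP1}, combines two known ideas. The roots of a hyperbolic polynomial define a Euclidean seminorm \citep{BGLS}, and the first two elementary symmetric functions of real numbers control all the others \citep{GY}.

\subsection{Total variation distance and strongly Rayleigh processes}
Given an orthonormal basis $\be=(e_i)_{i\ge1}$ of $\HH$ and $a,R>0$, let $\RR(\be,a,R)$ be the set of strongly Rayleigh densities for which $\rho_1$ and $\rho_2$ are square integrable and
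\begin{equation}\label{class}
\sum_{i\ge D}Q(e_i)\le R^2D^{-2a}\qquad\text{for all }D\ge1.
\end{equation}
This implies $\E|N|\le R$ but puts no bound on $|N|$. For a Poisson process, \eqref{class} says that the first $D$ elements of the basis approximate the intensity at the rate $D^{-a}$. The set of functions with this property has an $L^2$ entropy of order $\varepsilon^{-1/a}$. The next theorem shows that the same bound holds for the whole class.

\begin{thm}\label{T1}
For every $\varepsilon>0$, the set $\RR(\be,a,R)$ contains an $\varepsilon$-net for $v$ with at most $\exp(C\varepsilon^{-1/a})$ elements. The constant $C$ depends on $a$ and $R$ only, and is locally bounded as a function of $a>0$.
\end{thm}

Inequality~\eqref{multi} alone does not give this. It places $\rho_\ell$ in a ball of functions of mixed smoothness, and the entropy of such a ball carries a power of $\log(1/\varepsilon)$ which increases with $\ell$ \citep{DTU}. The nets that we build in Section~\ref{PT1} use sums of tensors of low rank instead of linear spaces.

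\section{Statistical estimation}\label{S4}

From now on, $N_1,\dots,N_n$ are independent point processes with the same unknown density $\Pi$.

\subsection{The main result}

\begin{thm}\label{T2}
Let $(\be^{(r)})_{r\ge1}$ be a sequence of orthonormal bases of $\HH$. There are estimators $\widehat\Pi$ and $\widetilde\Pi$, whose values are strongly Rayleigh densities, with the following property. For every density $\Pi$ on $\XX$ and every class $\RR=\RR(\be^{(r)},a,R)$,
\begin{align*}
\E\big[v(\Pi,\widehat\Pi)\big]&\le3\inf_{\Pi'\in\RR}v(\Pi,\Pi')+Cn^{-a/(2a+1)},\\
\E\big[h^2(\Pi,\widetilde\Pi)\big]&\le C_0\inf_{\Pi'\in\RR}h^2(\Pi,\Pi')+Cn^{-a/(a+1)},
\end{align*}
where $C_0$ is universal and $C$ depends on $r,a,R$ only.
\end{thm}

The estimators need no knowledge of $r$, $a$ or $R$. The first term in each bound is the price of misspecification: the true process only has to be close to a strongly Rayleigh one. The proof is in Section~\ref{PT2}. The constant it produces grows very fast with $R$. It is the rate, and not the constant, that is free of the number of points.

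\subsection{Rates of convergence}\label{rates}
In the rest of Section~\ref{S4}, $\X=[0,1]^d$ and $\mu$ is the Lebesgue measure. For $s>0$, $\|\cdot\|_{C^s}$ is the usual H\"older norm. It bounds the derivatives up to order $k=\lceil s\rceil-1$ and the H\"older constants, for the exponent $s-k$, of those of order $k$. We set
\[
\Hol(s,R)=\big\{\Pi\text{ strongly Rayleigh}:\ \|\rho_1\|_{C^s}\le R,\ \|\rho_2\|_{C^s}\le R\big\}.
\]
For an integer $r\ge1$, let $S_j$ be the space of functions which are polynomial, of degree less than $r$ in each variable, on every dyadic cube of side $2^{-j}$. Let $\be^{(r)}$ be an orthonormal basis whose first $r^d2^{jd}$ elements span $S_j$ for every $j\ge0$. We apply Theorem~\ref{T2} with these bases.

\begin{thm}\label{T3}
For all $s,R>0$ and $n\ge1$,
\begin{align*}
\inf_{\Pi^*}\sup_{\Pi\in\Hol(s,R)}\E\big[v(\Pi,\Pi^*)\big]&\asymp n^{-s/(2s+2d)},\\
\inf_{\Pi^*}\sup_{\Pi\in\Hol(s,R)}\E\big[h^2(\Pi,\Pi^*)\big]&\asymp n^{-s/(s+2d)},
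\end{align*}
where the infima run over all estimators and the implied constants depend on $s,R,d$ only. The rates are attained by $\widehat\Pi$ and $\widetilde\Pi$ respectively, for all $s$ and $R$ at once. The first rate is unchanged if $\Pi$ is also required to be determinantal of rank at most three.
\end{thm}

Both rates are those of an arbitrary $s$-H\"older density on $\X^2$. The second is slower than the square of the first because densities may come close to zero, a phenomenon described by \citet{Bi86}. The first shows that, on these classes, the determinantal formula is of no help to the rate. The proof, in Sections~\ref{PU} and~\ref{PL}, uses the smoothness of $\rho_2$ only at the diagonal.

Theorem~\ref{T2} also covers assumptions on the eigenfunctions.

\begin{cor}\label{C1}
If $\Pi$ is determinantal with kernel \eqref{K} and $\sum_j\lambda_j^2\|\phi_j\|_{C^\beta}^2\le R$, then
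\[
\E\big[v(\Pi,\widehat\Pi)\big]\le C(\beta,R,d)\,n^{-\beta/(2\beta+d)}.
\]
\end{cor}

This is the classical rate for the density of a single point. Compared with the total variation bound implied by Proposition~8 of \citet{B13} for isotropic H\"older classes, it has no logarithm and it allows infinite rank. It does not contain Baraud's bound for the Hellinger distance.

\subsection{An explicit estimator}
The estimators above involve a search over very large nets. When $s$ is known, a closed formula loses only a factor $n^{o(1)}$. Fix $r\ge s$. Let $P_j$ be the orthogonal projection onto $S_j$, with $P_{-1}=0$, and set
\[
J=\Big\lceil\frac{\log_2n}{s+d}\Big\rceil,\qquad
H_\ell=\sum_{\bj\in\N^\ell,\ |\bj|\le J}\ \bigotimes_{t=1}^\ell(P_{j_t}-P_{j_t-1}).
\]
We use the same letter for a projection and its kernel. Put $\check\rho_0=1$ and
\[
\check\rho_\ell=\frac1n\sum_{i=1}^n\sum_xH_\ell(x,\cdot),
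\]
where $x$ runs over the $\ell$-tuples of distinct points of $N_i$. Only finitely many of these functions are nonzero. Let $\check\Pi$ be the function, possibly of both signs, obtained by substituting them in \eqref{inv}.

\begin{prop}\label{P2}
There is $C=C(r,s,R,d)$ such that, for all $\Pi\in\Hol(s,R)$,
\[
\E\int|\check\Pi-\Pi|\,dL\le Ce^{C\sqrt{\log n}}\,n^{-s/(2s+2d)}.
\]
\end{prop}

\subsection{Weaker forms of repulsion}
A process is \emph{negatively associated} if $F(N\cap A)$ and $G(N\setminus A)$ have a nonpositive covariance for every measurable $A$ and all bounded measurable functions $F,G$ which increase with inclusion. This familiar notion cannot replace the strong Rayleigh property in Theorem~\ref{T3}.

\begin{prop}\label{P3}
There is a family of negatively associated processes on $[0,1]^d$, all with the same constant functions $\rho_1$ and $\rho_2$, over which the minimax risk for $v$ is bounded below by a positive number independent of $n$.
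\end{prop}

\section{Proofs}\label{S5}

\subsection{Proof of Proposition~\ref{P1}}\label{PP1}
We use Theorem~4.5 of \citet{BBL}: if $P$ is a stable polynomial of degree $k$ with nonnegative coefficients, then its homogenization $(y,z)\mapsto y^kP(z/y)$ is stable.

Take such a $P$ with $P(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$, and let $u\in\R^q$. Evaluating the homogenization at $(t,t\mathbf 1+u)$ shows that the real monic polynomial $t^kP(\mathbf 1+u/t)$ has no zero in the upper half-plane. All its zeros are therefore real, and
\[
P(\mathbf 1+zu)=\prod_{i=1}^k(1+\theta_iz)=\sum_{\ell\ge0}c_\ell\frac{z^\ell}{\ell!}\qquad\text{with }\theta_i\in\R.
\]
We have $c_1=\sum\theta_i$ and $2c_1^2-c_2=c_1^2+\sum\theta_i^2$. Denote this last number by $\sigma^2$, with $\sigma\ge0$. From $|1+\theta z|^2\le\exp(2\theta\Re z+\theta^2|z|^2)$ we get
\[
|P(\mathbf 1+zu)|\le\exp\big(\sigma|z|+\sigma^2|z|^2/2\big).
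\]
If $\sigma>0$ and $\ell\ge1$, Cauchy's inequality on the circle $|z|=\sqrt\ell/\sigma$ gives
\[
|c_\ell|\le\ell!\,\ell^{-\ell/2}e^{3\ell/2}\sigma^\ell\le5^\ell\sqrt{\ell!}\,\sigma^\ell.
\]
If $\sigma=0$, all the $\theta_i$ vanish and the bound still holds.

Now let $f$ be a simple function, equal to $u_i$ on $A_i$. Then
\[
G(\mathbf 1+zu)=\E\prod_{x\in N}(1+zf(x))=\sum_{\ell\ge0}\<\rho_\ell,f^{\otimes\ell}\>\frac{z^\ell}{\ell!}.
\]
The polynomials converging to $G$ may be normalized at $\mathbf 1$, and their Taylor coefficients converge. This proves $Q(f)\ge\<\rho_1,f\>^2$ and \eqref{diag} for simple functions. The first inequality extends to $\HH$ by continuity, so that $Q^{1/2}$ is a seminorm.

For independent uniform signs $\epsilon_t$, the symmetry of $\rho_\ell$ yields the polarization identity
\begin{equation}\label{pol}
\ell!\,\<\rho_\ell,f_1\otimes\dots\otimes f_\ell\>
=\E_\epsilon\Big[\epsilon_1\cdots\epsilon_\ell\,\Big\<\rho_\ell,\Big(\sum_t\epsilon_tf_t\Big)^{\otimes\ell}\Big\>\Big].
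\end{equation}
If $Q(f_t)\le1$ for all $t$, then $Q(\sum\epsilon_tf_t)\le\ell^2$. Since $\ell^\ell\le e^\ell\ell!$, homogeneity gives \eqref{multi} for simple functions.

Finally, apply \eqref{multi} to the normalized indicators of the cells of a finite partition of $\X$, and sum the squares. The conditional expectation of $\rho_\ell$ given the product partition has a squared norm at most $(5e)^{2\ell}\ell!\,(\operatorname{tr}Q)^\ell$. As $\rho_\ell$ is integrable, martingale convergence and Fatou's lemma show that it is square integrable. Both inequalities then extend to $\HH$.

\subsection{Proof of Theorem~\ref{T1}}\label{PT1}
We cut the correlation functions into pieces, bound the norm and the covering numbers of each piece, and then share the error among the pieces.

\subsubsection{The decomposition}
For $j\ge0$, let $W_j$ be the span of the $e_i$ with $2^j\le i<2^{j+1}$, and set $R_j=R2^{-aj}$. Fix $\Pi\in\RR(\be,a,R)$. The restriction of $Q$ to $W_j$ has trace at most $R_j^2$, so its $i$-th largest eigenvalue is at most $R_j^2/i$. Choose an orthonormal eigenbasis. For $0\le m\le j$, let $V_{j,m}$ be the span of the eigenvectors whose index satisfies $2^m\le i<2^{m+1}$. Then $\HH$ is the orthogonal sum of the $V_{j,m}$, and
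\begin{equation}\label{V}
\dim V_{j,m}\le2^m,\qquad\operatorname{tr}(Q|_{V_{j,m}})\le R_j^2,\qquad Q\le2^{-m}R_j^2\|\cdot\|^2\ \text{ on }V_{j,m}.
\end{equation}
The spaces $V_{j,m}$ depend on $\Pi$, while the $W_j$ do not.

For $\bm,\bd\in\N^\ell$, write $\bj=\bm+\bd$ and let $T_{\bm,\bd}$ be the orthogonal projection of $\rho_\ell$ onto $\bigotimes_tV_{j_t,m_t}$. Let $\Omega$ be the set of triples $\omega=(\ell,\bm,\bd)$ with $\ell\ge1$ and $m_1\ge\dots\ge m_\ell$. Let $M(\bm)$ be the number of distinct rearrangements of $\bm$, and set
\[
Y_\omega=\frac{2^\ell}{\ell!}\,M(\bm)\,\Sym T_{\bm,\bd}.
\]
With $E_m=\bigoplus_{j\ge m}V_{j,m}$, the sum $\sum_{\bd}T_{\bm,\bd}$ is the projection of $\rho_\ell$ onto $\bigotimes_tE_{m_t}$. Since $\rho_\ell$ is symmetric, the symmetrization of this projection is unchanged when $\bm$ is rearranged. Hence the $Y_\omega$ of order $\ell$ add up to $2^\ell\rho_\ell/\ell!$. By \eqref{tv}, two densities of the class satisfy
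\begin{equation}\label{tvY}
2v(\Pi,\Pi')\le\sum_{\omega\in\Omega}\|Y_\omega-Y'_\omega\|,
\end{equation}
each being decomposed along its own spaces.

\subsubsection{The norm of a piece}

\begin{lem}\label{L1}
For every $\Gamma\ge1$ there is a constant $C_\Gamma$, depending continuously on $\Gamma$ and $R$ only, such that for all $\omega\in\Omega$
\[
\|Y_\omega\|\le\frac{2^\ell}{\ell!}\sqrt{M(\bm)}\,\|T_{\bm,\bd}\|\le w_\omega,\qquad\text{where }w_\omega=C_\Gamma\,\Gamma^{-\ell}\,2^{-m_1/2}\,2^{-a|\bj|}.
\]
\end{lem}

\begin{proof}
Write $T=T_{\bm,\bd}$. The function $M(\bm)\Sym T$ is a sum of $M(\bm)$ terms, one for each rearrangement $\bm'$ of $\bm$. The term associated with $\bm'$ is an average of permuted copies of $T$ and lies in $\bigotimes_tE_{m'_t}$. These spaces are orthogonal, which gives the first inequality.

Let $g_2,\dots,g_\ell$ be independent, with $R_{j_t}g_t$ a standard Gaussian vector of $V_{j_t,m_t}$. Expanding in orthonormal bases, we have
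\[
\frac{\|T\|^2}{\prod_tR_{j_t}^2}=\E\sup_f\,\<\rho_\ell,f\otimes g_2\otimes\dots\otimes g_\ell\>^2,
\]
where $f$ runs over the ball of radius $1/R_{j_1}$ in $V_{j_1,m_1}$. By \eqref{V}, $Q(2^{m_1/2}f)\le1$ on this ball. It follows from \eqref{pol} and \eqref{diag} that
\[
2^{m_1/2}|\<\rho_\ell,f\otimes g_2\otimes\dots\otimes g_\ell\>|
\le\frac{5^\ell}{\sqrt{\ell!}}\,\E_\epsilon\Big[\Big(1+Q\Big(\sum_{t\ge2}\epsilon_tg_t\Big)^{1/2}\Big)^\ell\Big].
\]
Put $X=Q(g_2+\dots+g_\ell)$. Jensen's inequality and the symmetry of the $g_t$ give
\begin{equation}\label{TX}
\frac{\|T\|^2}{\prod_tR_{j_t}^2}\le2^{-m_1}\,\frac{25^\ell}{\ell!}\,\E\big[(1+\sqrt X)^{2\ell}\big].
\end{equation}

Let $\nu$ be the largest number of equal coordinates in $\bm$. Write $Q(f)=\|Bf\|^2$ for a bounded operator $B$. By \eqref{V}, the covariance of $Bg_t$ has trace at most $1$ and operator norm at most $2^{-m_t}$. Therefore $X$ is distributed as $\sum_i\kappa_iZ_i^2$, with independent standard normal variables $Z_i$ and
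\[
\sum_i\kappa_i\le\ell,\qquad0\le\kappa_i\le\sum_t2^{-m_t}\le2\nu.
\]
Gaussian integration by parts yields $\E X^{k+1}\le(\ell+4k\nu)\E X^k$ for $k\in\N$. Hence $\E X^\ell\le(5\ell\nu)^\ell$, and by Minkowski's inequality the expectation in \eqref{TX} is at most $(20\ell\nu)^\ell$. Using $\ell^\ell\le e^\ell\ell!$ and $M(\bm)\le\ell!/\nu!$, we obtain
\[
\frac{4^\ell}{\ell!^2}\,M(\bm)\,\|T\|^2\le\frac{(2000eR^2\nu)^\ell}{\ell!\,\nu!}\,2^{-m_1}\,2^{-2a|\bj|}.
\]
For every $x>0$,
\[
\frac{(x\nu)^\ell}{\ell!\,\nu!}\le\frac{e^{x\nu}}{\nu!}\le\exp(e^x).
\]
The lemma follows with $x=2000eR^2\Gamma^2$ and $C_\Gamma^2=\exp(e^x)$.
\end{proof}

\subsubsection{The covering numbers of a piece}
Define the level of $\omega$ by
\[
J(\omega)=|\bm|+\max_t\delta_t.
\]
Let $\mathcal N_\omega(\eta)$ be the least number of closed balls of radius $\eta$ needed to cover the values of $Y_\omega$ as $\Pi$ ranges over the class. We bound it by the usual discretization of tensors of low multilinear rank \citep{RSS}.

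\begin{lem}\label{L2}
There is a universal $C$ such that, for all $\eta,\gamma>0$,
\[
\log\mathcal N_\omega(\eta)\le C(1+1/\gamma)\,\ell^3\,2^{J(\omega)}\,(w_\omega/\eta)^\gamma.
\]
\end{lem}

\begin{proof}
One ball is enough if $\eta\ge w_\omega$, so assume $\eta<w_\omega$. By Lemma~\ref{L1}, $Y_\omega=\Sym T'$ for some $T'\in\bigotimes_tV_{j_t,m_t}$ with $\|T'\|\le\sqrt{\ell!}\,w_\omega$. Regard $T'$ as a linear map into its $t$-th factor from the product of the other factors. Its range has dimension at most
\[
k_t=\min\big(2^{m_t},2^{|\bm|-m_t}\big),
\]
and $T'$ belongs to the tensor product of these ranges. Thus
\[
T'=(A_1\otimes\dots\otimes A_\ell)\,U,
\]
where $A_t:\R^{k_t}\to W_{j_t}$ has operator norm at most $1$, and $U\in\bigotimes_t\R^{k_t}$ has norm at most $\sqrt{\ell!}\,w_\omega$.

These $\ell+1$ parameters lie in balls of normed spaces which do not depend on $\Pi$. Each space has dimension at most $2^{J(\omega)}$, because $\prod_tk_t\le2^{|\bm|}$ and $k_t2^{j_t}\le2^{|\bm|+\delta_t}$. For $\zeta\le1$, the unit ball of a normed space of dimension $D$ contains a $\zeta$-net with at most $(3/\zeta)^D$ points. Take $\zeta=\eta/[(\ell+1)\sqrt{\ell!}\,w_\omega]$ and replace the parameters, one at a time, by points of the corresponding nets. This moves $T'$, and hence $Y_\omega$, by at most $\eta$. Therefore
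\[
\log\mathcal N_\omega(\eta)\le(\ell+1)2^{J(\omega)}\log(3/\zeta)\le C\ell^32^{J(\omega)}\big(1+\log(w_\omega/\eta)\big).
\]
It remains to use $1+\log u\le(1+1/\gamma)u^\gamma$ for $u\ge1$.
\end{proof}

\subsubsection{Sharing the error}
We have $w_\omega=b_\omega2^{-aJ(\omega)}$ with
\[
b_\omega=C_\Gamma\,\Gamma^{-\ell}\,2^{-m_1/2}\,2^{-a(|\bd|-\max_t\delta_t)}.
\]
Set $\theta=\min\{1/2,1/(6a)\}$. Summing over the gaps between successive coordinates shows that the sum of $2^{-\theta m_1/2}$ over the nonincreasing $\bm\in\N^\ell$ is $(1-2^{-\theta/2})^{-\ell}$. Once $\bm$ and the level are fixed, so is $\max_t\delta_t$. This maximum has $\ell$ possible positions, and we sum freely over the other coordinates of $\bd$. For every $J\in\N$, this gives
\[
\sum_{\omega:\,J(\omega)=J}\ell^3b_\omega^\theta
\le C_\Gamma^\theta\sum_{\ell\ge1}\ell^4\big[\Gamma^\theta(1-2^{-\theta/2})(1-2^{-a\theta})\big]^{-\ell}.
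\]
Choose $\Gamma$ so that the bracket equals $2$. Since $b_\omega\le C_\Gamma$, we conclude that
\begin{equation}\label{sum}
\sup_{J\in\N}\ \sum_{\omega:\,J(\omega)=J}\ell^3\big(b_\omega^{1/2}+b_\omega^{1/(6a)}+b_\omega^{3/(2a)}\big)\le C(a,R).
\end{equation}

Define the real number $J_0$ by $2^{-aJ_0}=\varepsilon$, and put
\[
\eta_\omega=\varepsilon\,b_\omega^{1/2}\,2^{-a|J(\omega)-J_0|/2}.
\]
By \eqref{sum}, $\sum_\omega\eta_\omega\le C\varepsilon$. If $J=J(\omega)\le J_0$, then $w_\omega/\eta_\omega=b_\omega^{1/2}2^{3a(J_0-J)/2}$, and we apply Lemma~\ref{L2} with $\gamma=1/(3a)$. Otherwise $w_\omega/\eta_\omega=b_\omega^{1/2}2^{-a(J-J_0)/2}$, and we apply it with $\gamma=3/a$. In both cases,
\[
\log\mathcal N_\omega(\eta_\omega)\le C\,2^{J_0}\,2^{-|J-J_0|/2}\,\ell^3\big(b_\omega^{1/(6a)}+b_\omega^{3/(2a)}\big).
\]
Using \eqref{sum} once more, we get $\sum_\omega\log\mathcal N_\omega(\eta_\omega)\le C2^{J_0}=C\varepsilon^{-1/a}$.

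For each density and each $\omega$, select a ball of the covering that contains $Y_\omega$. This partitions the class into at most $\exp(C\varepsilon^{-1/a})$ parts, each of diameter at most $C\varepsilon$ by \eqref{tvY}. We pick one density in each part and rescale $\varepsilon$. All the constants used are continuous in $a$, so the theorem is proved.

\subsection{Proof of Theorem~\ref{T2}}\label{PT2}
Let $(\Pi_\m)_{\m\in\MM}$ be a countable family of densities, with positive weights $\pi(\m)$ of sum at most $1$. Set $p_\m^2=[1+\log(1/\pi(\m))]/n$ with $p_\m>0$. There are estimators with values in the family such that, for every $\Pi$,
\begin{align}
\E\big[h^2(\Pi,\widetilde\Pi)\big]&\le C\inf_\m\big[h^2(\Pi,\Pi_\m)+p_\m^2\big],\label{selh}\\
\E\big[v(\Pi,\widehat\Pi)\big]&\le\inf_\m\big[3v(\Pi,\Pi_\m)+9p_\m\big],\label{selv}
\end{align}
with $C$ universal. Inequality~\eqref{selh} follows from Proposition~5 of \citet{B13}, which rests on the method of \citet{Bi06}.

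Inequality~\eqref{selv} is a weighted form of the result of \citet{Y}, and we recall the argument. Identify densities with measures, and let $\P_n$ be the empirical measure. Choose sets $A_{\m,\m'}=A_{\m',\m}$ on which $|\Pi_\m-\Pi_{\m'}|$ attains the value $v(\Pi_\m,\Pi_{\m'})$, and put
\begin{align*}
\operatorname{crit}(\m)&=p_\m+\sup_{\m'}\big[|(\P_n-\Pi_\m)(A_{\m,\m'})|-p_{\m'}\big],\\
Z&=\sup_{\m,\m'}\big[|(\P_n-\Pi)(A_{\m,\m'})|-p_\m-p_{\m'}\big]_+.
\end{align*}
Hoeffding's inequality gives $\P[Z>z]\le2e^{-2nz^2}$, so $\E Z\le2/\sqrt n$. Moreover,
\[
\operatorname{crit}(\m)\le v(\Pi,\Pi_\m)+2p_\m+Z,\qquad
v(\Pi_\m,\Pi_{\m'})\le\operatorname{crit}(\m)+\operatorname{crit}(\m').
\]
If $\widehat\Pi$ minimizes the criterion up to $1/\sqrt n$, then $v(\Pi,\widehat\Pi)\le3v(\Pi,\Pi_\m)+4p_\m+2Z+1/\sqrt n$ for every $\m$. This proves \eqref{selv}.

For all positive integers $r,i,k,t$, take the $(1/t)$-net of $\RR(\be^{(r)},i/n,k)$ given by Theorem~\ref{T1}. Spread the mass $1/[16(rikt)^2]$ uniformly on it, and let $\MM$ be the disjoint union of these nets.

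Fix $r,a,R$. As the losses are bounded by $1$, we may assume $n\ge2/a$. Set $i=\lfloor an\rfloor$, $a'=i/n$ and $k=\lceil R\rceil$. Then $\RR(\be^{(r)},a,R)\subset\RR(\be^{(r)},a',k)$, and we have $a/2\le a'\le a$ and $1/a'-1/a\le2/(a^2n)$. In particular $t^{1/a'}\le Ct^{1/a}$ for $t\le n$. For such a $t$, every $\Pi'\in\RR(\be^{(r)},a,R)$ thus admits an $\m$ with
\[
h^2(\Pi',\Pi_\m)\le v(\Pi',\Pi_\m)\le\frac1t,\qquad p_\m^2\le C\,\frac{t^{1/a}+\log n}{n}.
\]
We conclude by the triangle inequality, taking $t=\lceil n^{a/(2a+1)}\rceil$ in \eqref{selv} and $t=\lceil n^{a/(a+1)}\rceil$ in \eqref{selh}.

\subsection{Proofs of the upper bounds in Theorem~\ref{T3} and of Corollary~\ref{C1}}\label{PU}
Let $\Pi\in\Hol(s,R)$ and $r\ge s$. The form $Q$ has the kernel $q=2\rho_1\otimes\rho_1-\rho_2$, which is bounded in $C^s$. The function $P_j(x,\cdot)$ is bounded by $C2^{jd}$, is supported by the dyadic cube containing $x$, and reproduces polynomials of degree less than $r$. Expanding $q(x,\cdot)$ at $x$, we get
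\[
\Big|\int P_j(x,y)q(x,y)\,dy-q(x,x)\Big|\le C2^{-js}.
\]
After integration in $x$, this reads
\[
\Big|\sum_{i\le\dim S_j}Q(e_i^{(r)})-\int q(x,x)\,dx\Big|\le C2^{-js}.
\]
Since $Q$ is nonnegative, it follows that
\begin{equation}\label{tail}
\operatorname{tr}Q=\int q(x,x)\,dx\le C,\qquad\sum_{i>\dim S_j}Q(e_i^{(r)})\le C2^{-js}.
\end{equation}
Hence $\Hol(s,R)\subset\RR(\be^{(r)},s/(2d),R')$ for some $R'=R'(r,s,R,d)$. Theorem~\ref{T2} gives both upper bounds.

For a determinantal process, $\rho_1\otimes\rho_1-\rho_2=|K|^2$, so that
\[
Q(f)=\<\rho_1,f\>^2+\sum_{k,k'}\lambda_k^2\lambda_{k'}^2\Big|\int f\phi_k\overline{\phi_{k'}}\,d\mu\Big|^2.
\]
The second sum in \eqref{tail} is then equal to
\[
\|(I-P_j)\rho_1\|^2+\sum_{k,k'}\lambda_k^2\lambda_{k'}^2\|(I-P_j)(\phi_k\overline{\phi_{k'}})\|^2.
\]
Take $r\ge\beta$. As $C^\beta$ is an algebra and $\rho_1=\sum_k\lambda_k^2|\phi_k|^2$, this is at most $CR^22^{-2j\beta}$ under the assumption of Corollary~\ref{C1}. Likewise $\operatorname{tr}Q\le CR^2$. Theorem~\ref{T2} applies with $a=\beta/d$.

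\subsection{Proof of the lower bounds in Theorem~\ref{T3}}\label{PL}
We use Assouad's lemma \citep[see][Chapter~2]{Ts} in the following form. Let $\Pi_\sigma$, $\sigma\in\{-1,1\}^M$, be densities, and let $B_1,\dots,B_M$ be disjoint subsets of $\XX$. Suppose that:
\begin{itemize}
\item the restriction of $\Pi_\sigma$ to $B_i$ depends on $\sigma_i$ only;
\item the loss ($v$ or $h^2$, with the integral restricted to $B_i$) between its two possible values is at least $\Delta$;
\item $h^2(\Pi_\sigma,\Pi_{\sigma'})\le1/(8n)$ whenever $\sigma$ and $\sigma'$ are neighbors, that is, differ in one coordinate.
\end{itemize}
Then the minimax risk is at least $M\Delta/8$. Indeed, the laws of the sample under two neighbors are within $1/2$ in total variation, while the two corresponding losses of any estimate on $B_i$ add up to at least $\Delta/2$.

In both constructions below, a perturbation changes $\rho_3$ at first order but $\rho_2$ only at second order. Fix nonzero $C^\infty$ functions $\chi_1,\chi_2,\chi_3:\X\to[0,1]$ with disjoint supports, such that $\chi_1=1$ on a cube $I_0$. Fix a nonzero $C^\infty$ function $\psi$, supported in the interior of $I_0$, odd about its center and bounded by $1/2$. Cut $I_0$ into $M=m^d$ equal cubes $I_i$, and let $\psi_i$ be the copy of $\psi$ rescaled to $I_i$, with the same amplitude. Set
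\[
B_i=\big\{\{x,y,z\}:\ x\in I_i,\ \chi_2(y)>0,\ \chi_3(z)>0\big\}.
\]
We shall use the following elementary fact: a function whose derivatives of order $k$ are $O(m^{k-s})$ for $0\le k\le\lceil s\rceil$ is bounded in $C^s$, uniformly in $m$. Below, $\tau\in(0,1/4]$ is a small constant depending on $s,R,d$.

\subsubsection{The total variation loss}
Let $u_\sigma=m^{-s/2}\sum_i\sigma_i\psi_i$, and define the column vectors of $\C^3$
\[
\xi_\sigma(x)=\chi_1(x)\,\big(1,\mathrm ie^{\mathrm iu_\sigma(x)},0\big)+\chi_2(x)\,(1,0,1)+\chi_3(x)\,(0,1,1).
\]
The kernel $K_\sigma(x,y)=\tau\,\xi_\sigma(x)^*\xi_\sigma(y)$ is nonnegative definite, with rank at most three and trace at most $2\tau$. It therefore defines a determinantal density $\Pi_\sigma$. The intensity is $2\tau(\chi_1^2+\chi_2^2+\chi_3^2)$. The function $\rho_2$ is the sum of $\tau^2$ times a fixed smooth function and of
\[
2\tau^2\chi_1^2(x)\chi_1^2(y)\big[1-\cos(u_\sigma(x)-u_\sigma(y))\big].
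\]
Since $(1-\cos w)/w^2$ is smooth, the derivatives of order $k$ of the bracket are $O(m^{k-s})$. So $\Pi_\sigma\in\Hol(s,R)$ for small $\tau$.

There are at most three points, so $\Pi_\sigma=\rho_3$ on $B_i$, and there
\[
\Pi_\sigma(\{x,y,z\})=\tau^3\big|\det[\xi_\sigma(x),\xi_\sigma(y),\xi_\sigma(z)]\big|^2
=2\tau^3\chi_2^2(y)\chi_3^2(z)\big(1-\sin u_\sigma(x)\big).
\]
We may thus take $\Delta=cm^{-s/2-d}$.

As $\psi$ is odd, the matrix $\tau\int\xi_\sigma\xi_\sigma^*\,d\mu$ does not depend on $\sigma$. Let $\lambda_j^2$ be its nonzero eigenvalues and $g_j$ corresponding orthonormal eigenvectors. Then $K_\sigma$ has the eigenvalues $\lambda_j^2$ and the orthonormal eigenfunctions $\phi_j^\sigma=\sqrt\tau\,\xi_\sigma^*g_j/\lambda_j$. For two kernels with the same eigenvalues, Proposition~4 of \citet{B13} gives the first inequality in
\[
h^2(\Pi_\sigma,\Pi_{\sigma'})\le5\sum_j\lambda_j^2\|\phi_j^\sigma-\phi_j^{\sigma'}\|^2\le5\tau\|u_\sigma-u_{\sigma'}\|^2.
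\]
For neighbors this is at most $Cm^{-s-d}$. Taking $m=\lceil(8Cn)^{1/(s+d)}\rceil$, we obtain a risk at least $cm^{-s/2}$, which is of order $n^{-s/(2s+2d)}$.

\subsubsection{The Hellinger loss}
This time, let $u_\sigma=m^{-s/2}\sum_{i:\sigma_i=1}\psi_i^2$ and $\chi=\chi_1+\chi_2+\chi_3$. The functions
\[
p_1=\tau u_\sigma,\qquad p_2=\tau(\chi-2u_\sigma),\qquad p_3=\tau(2\chi+u_\sigma)
\]
are nonnegative, with integrals at most $1$. Take three independent points, the $j$-th having the sub-density $p_j$ and being absent with the remaining probability. Their density $\Pi_\sigma$ is strongly Rayleigh, and
\[
\rho_1=3\tau\chi,\qquad
\rho_2=\rho_1\otimes\rho_1-\sum_jp_j\otimes p_j=\tau^2\big(4\chi\otimes\chi-6u_\sigma\otimes u_\sigma\big).
\]
Again $\Pi_\sigma\in\Hol(s,R)$ for small $\tau$. On $B_i$ we have $p_1(y)=p_1(z)=0$, so
\[
\Pi_\sigma(\{x,y,z\})=4\tau^3u_\sigma(x)\chi_2(y)\chi_3(z).
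\]
This vanishes when $\sigma_i=-1$, and we may take $\Delta=cm^{-s/2-d}$ for the loss $h^2$. For neighbors, coupling the three points separately gives
\[
h^2(\Pi_\sigma,\Pi_{\sigma'})\le v(\Pi_\sigma,\Pi_{\sigma'})\le4\tau\int|u_\sigma-u_{\sigma'}|\,d\mu\le Cm^{-s/2-d}.
\]
Taking $m=\lceil(8Cn)^{2/(s+2d)}\rceil$, we obtain a risk at least $cm^{-s/2}$, which is of order $n^{-s/(s+2d)}$.

\subsection{Proof of Proposition~\ref{P2}}
By \eqref{tail}, the trace of $Q$ on the range of $P_j-P_{j-1}$ is at most $C2^{-js}$. Summing the squares of \eqref{multi} over a tensor basis gives
\[
\|\rho_\ell-H_\ell\rho_\ell\|^2\le C^\ell\ell!\sum_{|\bj|>J}2^{-s|\bj|}\le C^\ell\ell!\binom{J+\ell}{\ell}2^{-sJ}.
\]
For the last step, write $\bj=\bj'+\bj''$ with $|\bj'|=J$ and sum over $\bj''\in\N^\ell$.

The estimator $\check\rho_\ell$ has mean $H_\ell\rho_\ell$, and
\[
\|H_\ell(x,\cdot)\|^2=H_\ell(x,x)\le C^\ell\binom{J+\ell}{\ell}2^{Jd}.
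\]
The variable $|N|$ is distributed as a sum of independent Bernoulli and Poisson variables \citep[Proposition~3.7]{LV}, with mean at most $R$. Hence $\E\binom{|N|}{k}\le R^k/k!$. Counting pairs of $\ell$-subsets according to their union, we get
\[
\E\Big[\binom{|N|}{\ell}^2\Big]\le16^\ell\sum_{k=\ell}^{2\ell}\frac{R^k}{k!}\le\frac{C^\ell}{\ell!}.
\]
Each observation contributes $\ell!\binom{|N_i|}{\ell}$ terms to $\check\rho_\ell$, so
\[
\E\|\check\rho_\ell-H_\ell\rho_\ell\|^2\le C^\ell\ell!\binom{J+\ell}{\ell}\frac{2^{Jd}}n.
\]
Inequality~\eqref{tv} uses only the formula \eqref{inv}, so it applies to $\check\Pi$. With our choice of $J$,
\[
\E\int|\check\Pi-\Pi|\,dL\le n^{-s/(2s+2d)}\sum_{\ell\ge1}\frac{C^\ell}{\sqrt{\ell!}}\binom{J+\ell}{\ell}^{1/2}.
\]
Since $\binom{J+\ell}{\ell}\le(2J)^\ell/\ell!+(2e)^\ell$, the series is at most $Ce^{C\sqrt J}$.

\subsection{Proof of Proposition~\ref{P3}}
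Let $u:\X\to[-1,1]$ have mean zero. Draw three points with joint density $1+u(x)u(y)u(z)$, and keep each of them independently with probability $t=1/20$. The resulting density $\Pi_u$ equals $3t(1-t)^2$ on singletons and $6t^2(1-t)$ on pairs. Its correlation functions satisfy $\rho_1=3t$, $\rho_2=6t^2$, $\rho_3\le12t^3$ and $\rho_\ell=0$ for $\ell>3$. As $(1-t)^4\ge2/3$, we have for all $i,j\ge1$
\begin{equation}\label{na}
\rho_{i+j}(x_1,\dots,x_i,y_1,\dots,y_j)\le\Pi_u(\{x_1,\dots,x_i\})\,\Pi_u(\{y_1,\dots,y_j\}).
\end{equation}

Let $F$ and $G$ be bounded and increasing. List the points of $N\cap A$ in a uniformly random order $X_1,X_2,\dots$, and set
\[
F_i(x_1,\dots,x_i)=F(\{x_1,\dots,x_i\})-F(\{x_1,\dots,x_{i-1}\})\ge0.
\]
Then $F(N\cap A)-F(\varnothing)=\sum_iU_i$, where $U_i=F_i(X_1,\dots,X_i)$ if $N(A)\ge i$ and $U_i=0$ otherwise. Define $G_j$ and $U'_j$ in the same way from an independent ordering of $N\setminus A$. Given $N$, an $i$-tuple of distinct points of $N\cap A$ comes first with probability at most $1/i!$, with equality if it exhausts $N$. Hence
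\[
\E[U_iU'_j]\le\frac1{i!\,j!}\int_{A^i\times(A^c)^j}(F_i\otimes G_j)\,\rho_{i+j},\qquad
\E[U_i]\ge\frac1{i!}\int_{A^i}F_i\,\Pi_u,
\]
and similarly for $\E[U'_j]$. By \eqref{na}, $\E[U_iU'_j]\le\E[U_i]\,\E[U'_j]$. The process is therefore negatively associated.

Now cut $\X$ into $M$ cells of equal measure, and each cell into two halves. Let $u$ equal $\epsilon_i$ on one half of the $i$-th cell and $-\epsilon_i$ on the other, for independent uniform signs $\epsilon_i$. Then $v(\Pi_u,\Pi_0)=t^3/2$. After averaging over the signs, the joint density of the $3n$ points drawn before thinning equals $1$ wherever they lie in distinct cells. The averaged law of the sample is thus within $\binom{3n}{2}/M$ of its law under $\Pi_0$, in total variation. By the triangle inequality, the risk of any estimator at $\Pi_0$ and its average risk over the $\Pi_u$ add up to at least $(t^3/2)\big(1-\binom{3n}{2}/M\big)$. Letting $M\to\infty$ shows that the minimax risk is at least $t^3/4$.

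\begin{thebibliography}{99}

\bibitem[Baraud(2013)]{B13}
Baraud, Y. (2013). Estimation of the density of a determinantal process. {\em Confluentes Math.}, 5(1):3--21. arXiv:1201.6551.

\bibitem[Baraud(2026)]{B26}
Baraud, Y. (2026). Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426.

\bibitem[Bauschke et~al.(2001)]{BGLS}
Bauschke, H.~H., G\"uler, O., Lewis, A.~S., and Sendov, H.~S. (2001). Hyperbolic polynomials and convex analysis. {\em Canad. J. Math.}, 53(3):470--488.

\bibitem[Birg\'e(1986)]{Bi86}
Birg\'e, L. (1986). On estimating a density using Hellinger distance and some other strange facts. {\em Probab. Theory Relat. Fields}, 71(2):271--291.

\bibitem[Birg\'e(2006)]{Bi06}
Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 42(3):273--325.

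\bibitem[Borcea et~al.(2009)]{BBL}
Borcea, J., Br\"and\'en, P., and Liggett, T.~M. (2009). Negative dependence and the geometry of polynomials. {\em J. Amer. Math. Soc.}, 22(2):521--567.

\bibitem[Brunel et~al.(2017)]{BMRU}
Brunel, V.-E., Moitra, A., Rigollet, P., and Urschel, J. (2017). Rates of estimation for determinantal point processes. arXiv:1706.00961.

\bibitem[D\~ung et~al.(2018)]{DTU}
D\~ung, D., Temlyakov, V., and Ullrich, T. (2018). {\em Hyperbolic Cross Approximation}. Birkh\"auser.

\bibitem[Fanuel and Bardenet(2021)]{FB}
Fanuel, M. and Bardenet, R. (2021). Nonparametric estimation of continuous DPPs with kernel methods. arXiv:2106.14210.

\bibitem[Ghosh et~al.(2017)]{GLP}
Ghosh, S., Liggett, T.~M., and Pemantle, R. (2017). Multivariate CLT follows from strong Rayleigh property. In {\em Proceedings of ANALCO 2017}. SIAM.

\bibitem[Gopalan and Yehudayoff(2020)]{GY}
Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. {\em Theory Comput.}, 16.

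\bibitem[Hough et~al.(2006)]{HKPV}
Hough, J.~B., Krishnapur, M., Peres, Y., and Vir\'ag, B. (2006). Determinantal processes and independence. {\em Probab. Surv.}, 3:206--229.

\bibitem[Lavancier et~al.(2015)]{LMR}
Lavancier, F., M{\o}ller, J., and Rubak, E. (2015). Determinantal point process models and statistical inference. {\em J. R. Stat. Soc. Ser. B}, 77(4):853--877.

\bibitem[Liggett and Vandenberg-Rodes(2010)]{LV}
Liggett, T.~M. and Vandenberg-Rodes, A. (2010). Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems. arXiv:1009.4899.

\bibitem[Mastrilli(2025)]{Mas}
Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

\bibitem[Pemantle and Peres(2014)]{PP}
Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. {\em Combin. Probab. Comput.}, 23(1):140--160.

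\bibitem[Rauhut et~al.(2017)]{RSS}
Rauhut, H., Schneider, R., and Stojanac, \v Z. (2017). Low rank tensor recovery via iterative hard thresholding. {\em Linear Algebra Appl.}, 523:220--262.

\bibitem[Tsybakov(2009)]{Ts}
Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vandermeulen and Ledent(2021)]{VL}
Vandermeulen, R.~A. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. In {\em Advances in Neural Information Processing Systems 34}.

\bibitem[Yatracos(1985)]{Y}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\em Ann. Statist.}, 13(2):768--774.

\end{thebibliography}

\end{document}
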